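\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[textwidth=15cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\M}{\mathcal{M}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\cB}{\overline{\mathcal{B}}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\II}{\mathrm{I\!I}}

\title{The Exact Radius of Convergence of Alternating Projections Based on Tangent Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Song and Ng showed that alternating projections based on tangent spaces converge linearly when started in an unspecified neighborhood of a nontangential intersection point of two manifolds. In this paper, we determine how large the neighborhood can be. If two $C^2$-manifolds have reach at least $\tau$ and meet at angles at least $\theta$, then the method converges from every point whose distance $d$ to the intersection is less than $\xi=\tau\sin(\theta/2)$. This radius is the best possible for every $\tau$ and $\theta$. On the whole neighborhood, the limit is within $Cd^2/\xi$ of the optimal solution for an absolute constant $C$, and for $\theta<\pi/2$ the error decays like $(\cos\theta)^k$. The same results hold for the classical alternating projection method. Examples show that the radius and the rate are sharp, and we find the best asymptotic constant in the quadratic estimate for the tangent space method.
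\end{abstract}

\noindent
AMS subject classifications. 65K10, 53A07, 41A65.

\section{Introduction}

Let $\K$ be a Euclidean space, and let $\M_1$, $\M_2$ and $\M=\M_1\cap\M_2\neq\emptyset$ be embedded $C^2$-manifolds in $\K$. We write $\pi_1$, $\pi_2$ and $\pi$ for their nearest point maps. The problem is to approximate $\pi(A)$ for a given point $A$ by working with one manifold at a time. A typical instance is structured low rank approximation, where $\M_1$ consists of the matrices of rank $r$ and $\M_2$ is a linear space of structured matrices.

The alternating projection (AP) method applies $\pi_1$ and $\pi_2$ in turn. For affine subspaces it converges to $\pi(A)$ \cite{neumann}, at the rate given by the cosine of their angle \cite{aronszajn,kayalar}. Lewis and Malick \cite{lm} obtained local linear convergence for transversal manifolds. Andersson and Carlsson \cite{ac} extended this to nontangential manifolds and showed that the limit is nearly optimal. More general sets are treated in \cite{dil,nr}. Song and Ng \cite{sn} made the steps cheaper by projecting onto a tangent space first; this is the tangent space-based alternating projection (TAP) method. Their main result \cite[Theorem 3.9]{sn} concerns a nontangential point $A_0$, whose angle has cosine $\sigma(A_0)$. It says that for $\epsilon>0$ and $\sigma(A_0)<c<1$, the TAP sequence from any $A$ close enough to $A_0$ has a limit $X_\infty\in\M$ with
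\begin{equation}\label{old}
\|X_\infty-\pi(A)\|\le\epsilon d,\qquad \|X_k-X_\infty\|\le \mathrm{const}\cdot c^kd,\qquad d=\|A-\pi(A)\|.
\end{equation}

Other inexact projections were analyzed by Drusvyatskiy and Lewis \cite{dl} and by Budzinskiy \cite{bud}. Recently, Chen, He and Huang \cite{chh} proved that the limit maps of exact and inexact alternating projections are retractions, under additional smoothness. Zheng and Chen \cite{zc2} showed that such limit maps are $C^2$ when the manifolds have H\"older continuous third derivatives, which gives an error $O(d^2)$ for AP in that case. Quadratic errors were obtained earlier for Newton-type methods \cite{ss}; see also \cite{zc1}. All these results concern starting points that are sufficiently close to the intersection. To our knowledge, the largest admissible distance has not been determined, even for AP.

The main aim of this paper is to determine it. Suppose that $\M_1$ and $\M_2$ have reach at least $\tau$ and meet at angles at least $\theta$, and set
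\begin{equation}\label{xi}
\xi=\tau\sin(\theta/2).
\end{equation}
Theorem \ref{main} shows that TAP and AP converge whenever $d<\xi$, while both can cycle when $d=\xi$. Throughout the range $d<\xi$, the number $\epsilon$ in \eqref{old} can be taken to be $Cd/\xi$ with an absolute constant $C$. For $\theta<\pi/2$ the rate can be taken to be $c=\cos\theta$ itself. No constant depends on the dimension. The hypotheses are needed only near $A$, and they hold near every nontangential point, so the theorem contains \eqref{old}.

The difficulty is that a TAP step depends on two earlier iterates, and that curvature is not a small perturbation when $d$ is close to $\xi$. We therefore follow pairs of consecutive iterates. While the two points are far apart, a weighted inequality keeps them near $\pi(A)$. Once they are close together, a lower bound for their distance prevents them from escaping.

The paper has the following structure. Section \ref{sec:method} describes the methods and the hypotheses. Section \ref{sec:conv} contains the convergence analysis. Section \ref{sec:ex} gives the examples that establish sharpness, and Section \ref{sec:clu} concludes.

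\section{The Projection Methods}\label{sec:method}

\subsection{Preliminaries}

Open and closed balls are denoted by $\B(X,r)$ and $\cB(X,r)$. The tangent space $T_{\M_j}(X)$ is a linear subspace, and $P_T$ is the orthogonal projector onto a subspace $T$. When a point $Z\in\M$ is fixed, we write $P_1$, $P_2$ and $P$ for the projectors onto $T_{\M_1}(Z)$, $T_{\M_2}(Z)$ and $T_{\M}(Z)$. The angle $\alpha(Z)$ is given by
\[
\cos\alpha(Z)=\sigma(Z)=\|P_1P_2-P\|,
\]
and $Z$ is nontangential if $\alpha(Z)>0$. This agrees with the definition used in \cite{ac,sn}; see \cite[(4.1)]{ac}. The projectors are $C^1$ functions of $Z$, so $\sigma$ is locally Lipschitz on $\M$. For $U\in T_{\M_1}(Z)$ and $V\in T_{\M_2}(Z)$ we have
\begin{equation}\label{ang}
\langle U,V\rangle\le\langle PU,PV\rangle+\sigma(Z)\|U\|\|V\|.
\end{equation}

Let $\Omega\subseteq\K$ be open, $\tau>0$ and $0<\theta\le\pi/2$. We use two hypotheses.
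\begin{enumerate}
\item[(H1)] For $j=1,2$, the set $\M_j\cap\Omega$ is closed in $\Omega$, and
\[
\dist(Y-X,T_{\M_j}(X))\le\frac{\|Y-X\|^2}{2\tau}\qquad\text{for all }X,Y\in\M_j\cap\Omega.
\]
\item[(H2)] $\alpha(Z)\ge\theta$ for all $Z\in\M\cap\Omega$.
\end{enumerate}
By Federer \cite[Theorem 4.18]{fed}, (H1) with $\Omega=\K$ holds exactly when both manifolds are closed and have reach at least $\tau$, that is, every point at distance less than $\tau$ from $\M_j$ has a unique nearest point on it. In general, Taylor's formula in a graph chart gives (H1) on a small ball around any $A_0\in\M$, provided that $1/\tau$ exceeds the norms of the two second fundamental forms at $A_0$. By continuity, (H2) holds on a small ball around $A_0$ whenever $\theta<\alpha(A_0)$.

\subsection{The Alternating Projection Method}

Both methods begin with
\[
X_0=\pi_1(A),\qquad X_1=\pi_2(X_0).
\]
For $k\ge1$ let $j=j(k)$ be $1$ if $k$ is odd and $2$ if $k$ is even. The AP method continues with $X_{k+1}=\pi_j(X_k)$.

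\subsection{Projections Based on Tangent Spaces}

The TAP method of \cite{sn} first moves $X_k$ to the affine tangent space of $\M_j$ at the most recent iterate on $\M_j$:
\begin{equation}\label{tap}
X_{k+1}=\pi_j\Big(X_{k-1}+P_{T_{\M_j}(X_{k-1})}(X_k-X_{k-1})\Big),\qquad k\ge1.
\end{equation}
We call an iterate of either method well defined if the nearest point in question exists and is unique.

\subsection{Structured Low Rank Matrix Approximation}

Let $\M_1$ be the manifold of real matrices of rank $r$, with the Frobenius norm, and let $\M_2$ be an affine subspace. Then \eqref{tap} needs a singular value decomposition of size only $2r\times2r$ \cite{sn}, and $\tau$ is explicit. Write $s_r(X)$ for the $r$th singular value. If $X\in\M_1$, $s_r(X)>\tau$, and $n$ is a normal vector at $X$ of norm $\tau$, then $X$ is a best rank $r$ approximation of $X+n$ by the Eckart--Young theorem. Hence $2\langle n,Y-X\rangle\le\|Y-X\|^2$ for all $Y\in\M_1$, and (H1) holds on every open subset of $\{X:s_r(X)>\tau\}$. The set of nonnegative matrices, also considered in \cite{sn}, is not a manifold at its boundary points and is not treated here.

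\section{The Convergence Analysis}\label{sec:conv}

In this section (H1) and (H2) are in force, $d=\dist(A,\M)$ satisfies $0<d<\xi$, and $\B(A,Ld)\subseteq\Omega$. The absolute constant $L\ge6$ will be fixed in Lemma \ref{conf}. The letter $C$ denotes absolute constants that do not depend on $L$ and may change from line to line. We rescale so that $\tau=1$, and set
\[
\varphi=\arcsin d<\theta/2,\qquad h=2-2\cos\varphi,\qquad \gamma=2-2\cos(\theta/2),\qquad \delta=\xi-d.
\]
Then
\begin{equation}\label{num}
d^2=h-\frac{h^2}4,\qquad h<\gamma\le2-\sqrt2,\qquad \sqrt h=2\sin\frac\varphi2<\min\Big\{\frac{11}{10}d,\ \frac45\Big\}.
\end{equation}

The first two lemmas contain standard estimates from the theory of positive reach; compare \cite[Section 4]{fed}. We include the proofs because our hypotheses are local.

\begin{lemma}\label{basic}
Let $X\in\M_j\cap\Omega$.
\begin{enumerate}[(i)]
\item If $n$ is normal to $\M_j$ at $X$ and $Z\in\M_j\cap\Omega$, then $2|\langle n,Z-X\rangle|\le\|n\|\|Z-X\|^2$ and
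\begin{equation}\label{fed}
\|X+n-Z\|^2\ge\|n\|^2+(1-\|n\|)\|X-Z\|^2.
\end{equation}
The map $\pi_j$ is single valued and continuous on the set of points $W$ such that $\dist(W,\M_j)<1$ and $\cB(W,\dist(W,\M_j))\subseteq\Omega$.
\item If $v\in T_{\M_j}(X)$ and $\cB(X,\|v\|)\subseteq\Omega$, there is $X'\in\M_j\cap\cB(X,\|v\|)$ with $\|X+v-X'\|\le\|v\|^2/2$.
\item If $n$ is normal to $\M_j$ at $Y$ and $\cB(X,\|X-Y\|)\subseteq\Omega$, then $\|P_{T_{\M_j}(X)}n\|\le3\|X-Y\|\|n\|$.
\end{enumerate}
\end{lemma}

\begin{proof}
The inequalities in (i) follow at once from (H1). Nearest points to $W$ exist by compactness and are unique by \eqref{fed}, and these two facts give continuity.

By (H1), a unit speed geodesic in $\M_j\cap\Omega$ has acceleration of norm at most $1$. A geodesic from $X$ in the direction of $v$ can be continued to length $\|v\|$, since $\M_j\cap\cB(X,\|v\|)$ is compact. Its endpoint satisfies (ii).

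For (iii), let $\|n\|=1$ and $\ell=\|X-Y\|>0$. Take any $v\in T_{\M_j}(X)$ of norm $\ell$, and $X'$ as in (ii). Writing $v=(X+v-X')+(X'-Y)-(X-Y)$ and using (i) at $Y$, we get $|\langle n,v\rangle|\le\ell^2/2+2\ell^2+\ell^2/2$.
\end{proof}

\begin{lemma}\label{reachM}
For $Z,Z'\in\M\cap\Omega$ we have $\dist(Z'-Z,T_\M(Z))\le\|Z'-Z\|^2/(2\xi)$. In particular, $A$ has a unique nearest point $\pi(A)$ in $\M$.
\end{lemma}

\begin{proof}
Let $W=(I-P)(Z'-Z)$, and assume $W\ne0$. By \eqref{ang}, either one of $P_1W$, $P_2W$ vanishes, or they form an angle at least $\theta$. In both cases $W$ forms an angle at least $\theta/2$ with one of the spaces $T_{\M_j}(Z)$. For this $j$,
\[
\xi\|W\|\le\dist(W,T_{\M_j}(Z))=\dist(Z'-Z,T_{\M_j}(Z))\le\|Z'-Z\|^2/2.
\]
A nearest point $Z$ to $A$ exists by compactness. It is unique because $\|A-Z'\|^2\ge d^2+(1-d/\xi)\|Z'-Z\|^2$.
\end{proof}

We measure the position of a pair of points as follows. Let $f(R)=\arcsin\min\{1,\sqrt R/2\}$ for $R\geq0$. This function is nondecreasing, it is concave on $[0,2]$, and $f(h)=\varphi/2$. Define
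\[
\Phi(X,Y)=\inf_{Z\in\M}\big\{f(\|X-Z\|^2)+f(\|Y-Z\|^2)\big\}.
\]
The function $\Phi$ is symmetric and continuous. If $\Phi=\Phi(X,Y)<\pi/2$ and $\cB(Y,2\sin\Phi)\subseteq\Omega$, the infimum is attained in this ball. Part (ii) of the next lemma is a quantitative form of the intrinsic transversality of \cite{dil}.

\begin{lemma}\label{pair}
Let $X\in\M_1\cap\Omega$, $Y\in\M_2\cap\Omega$ and $g=\|X-Y\|$. Suppose that $\Phi=\Phi(X,Y)\le\theta/2$ is attained at $Z\in\M\cap\Omega$.
\begin{enumerate}[(i)]
\item We have $g\ge4\sin\frac\Phi2\sin\frac{\theta-\Phi}2$. Consequently,
\begin{equation}\label{gap}
g\ge4\sin^2(\Phi/2),\qquad g\ge\xi\Phi/2,\qquad g\ge\gamma-(\theta/2-\Phi)^2.
\end{equation}
\item Suppose $g>0$, and define $a,b\in[0,\pi/2]$ by $g\sin a=\|P_{T_{\M_1}(X)}(Y-X)\|$ and $g\sin b=\|P_{T_{\M_2}(Y)}(Y-X)\|$. Then $a+b\ge\alpha(Z)-2\Phi$.
\end{enumerate}
\end{lemma}

\begin{proof}
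Write $\|X-Z\|=2\sin\beta_1$ and $\|Y-Z\|=2\sin\beta_2$, with $\beta_1+\beta_2=\Phi$. By (H1), a chord of $\M_j\cap\Omega$ of length $2\sin\beta$ forms an angle at most $\beta$ with the tangent space at either end.

Suppose first that $Z\notin\{X,Y\}$. By the minimality of $Z$, a positive combination of $P(X-Z)$ and $P(Y-Z)$ vanishes, so their inner product is nonpositive. By \eqref{ang}, the vectors $P_1(X-Z)$ and $P_2(Y-Z)$ form an angle at least $\alpha(Z)$. The angles of the triangle $XYZ$ therefore satisfy
\[
\angle Z\ge\alpha(Z)-\Phi,\qquad \angle X\ge\frac\pi2-a-\beta_1,\qquad \angle Y\ge\frac\pi2-b-\beta_2.
\]
Their sum is $\pi$, which gives (ii). Put $\omega=\theta-\Phi\in(0,\pi/2]$. The law of cosines gives
\begin{align*}
g^2/4&\ge\sin^2\beta_1+\sin^2\beta_2-2\sin\beta_1\sin\beta_2\cos\omega\\
&=1+\cos\Phi\cos\omega-\cos(\beta_1-\beta_2)(\cos\Phi+\cos\omega)\ge(1-\cos\Phi)(1-\cos\omega),
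\end{align*}
which is the first assertion of (i).

If $Z=X$, the last display remains true because $\beta_1=0$. When $g>0$, the segment $XY$ is then a chord of $\M_2$, so $b\ge\pi/2-\Phi$ and (ii) holds. The case $Z=Y$ is symmetric.

Finally, \eqref{gap} follows from $\sin(\omega/2)\ge\sin(\theta/4)\ge\max\{\sin(\Phi/2),\xi/2\}$ and from the identity $4\sin\frac\Phi2\sin\frac\omega2=2\cos(\theta/2-\Phi)-2\cos(\theta/2)$.
\end{proof}

The next two lemmas describe one exact step and one tangent space step.

\begin{lemma}\label{exact}
Let $X\in\M_1$ satisfy $r=\dist(X,\M)\le\sqrt h$ and $\B(X,5d)\subseteq\Omega$. Then $Y=\pi_2(X)$ is well defined, $\|X-Y\|\le r$, $\dist(Y,\M)\le r$ and $\Phi(X,Y)\le\varphi$. The indices $1$ and $2$ may be exchanged.
\end{lemma}

\begin{proof}
We may assume $r>0$. By Lemma \ref{basic}(i), $Y$ is well defined, and $g=\|X-Y\|\le r$. Let $Z\in\M$ be nearest to $X$, and write $r=2\sin\beta$, so that $\beta\le\varphi/2<\theta/4$. Since $P(X-Z)=0$, the vector $P_1(X-Z)$ forms an angle at least $\theta$ with $T_{\M_2}(Z)$. Hence $X-Z$ forms an angle at least $\theta-\beta\ge3\beta$ with this space. Thus there is a unit normal $n$ to $\M_2$ at $Z$ with
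\[
\langle n,X-Z\rangle\ge r\sin3\beta=r^2(3-r^2)/2,
\]
and so $\|Z+n-X\|\le1-r^2$. On the other hand, $\|Z+n-Y\|\ge1$ by \eqref{fed}. Therefore $g\ge r^2$. Now \eqref{fed} at $Y$ gives
\[
(1-g)\|Y-Z\|^2\le r^2-g^2\le(1-g)r^2.
\]
Hence $\|Y-Z\|\le r$ and $\Phi(X,Y)\le2f(h)=\varphi$.
\end{proof}

\begin{lemma}\label{step}
Let $X\in\M_j$ and $Y\in\K$ satisfy $g=\|Y-X\|<1$ and $\cB(Y,2g)\subseteq\Omega$. Write $Y-X=v+n$, with $v$ tangent and $n$ normal to $\M_j$ at $X$, and let $\nu=\|n\|$. For $0\le s\le1$ put
\[
W_s=X+sv,\qquad X(s)=\pi_j(W_s),\qquad \nu_s=\|Y-W_s\|,\qquad e_s=\|W_s-X(s)\|.
\]
Then $X(s)$ is a well defined continuous path, $e_s\le s^2\|v\|^2/2$, and for all $Z\in\M_j\cap\Omega$,
\begin{gather}
\nu\le\nu_s\le1-s+s\nu,\qquad \nu_s^2+2e_s\le g^2,\label{s1}\\
\|Y-X(s)\|\le\nu_s+e_s\le g-(1-g)(g-\nu_s)\le g,\label{s2}\\
(1-e_s)\|X(s)-Z\|^2\le s\|Y-Z\|^2+(1-s+s\nu)\|X-Z\|^2-s\nu_s^2-e_s^2.\label{s3}
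\end{gather}
\end{lemma}

\begin{proof}
The first two assertions follow from Lemma \ref{basic}(i) and (ii). We have $Y-W_s=(1-s)(Y-X)+sn$ and
\[
\nu_s^2=\nu^2+(1-s)^2\|v\|^2=g^2-s(2-s)\|v\|^2,
\]
which gives \eqref{s1}. Then $e_s\le(g^2-\nu_s^2)/2\le g(g-\nu_s)$, which gives \eqref{s2}. For \eqref{s3}, combine
\begin{align*}
(1-e_s)\|X(s)-Z\|^2&\le\|W_s-Z\|^2-e_s^2,\\
\|W_s-Z\|^2&=(1-s)\|X-Z\|^2+s\|W_1-Z\|^2-s(1-s)\|v\|^2,\\
\|W_1-Z\|^2&=\|Y-Z\|^2-\nu^2-2\langle n,X-Z\rangle\le\|Y-Z\|^2-\nu^2+\nu\|X-Z\|^2
\end{align*}
with $\nu^2+(1-s)\|v\|^2\ge\nu_s^2$. The first and third lines use Lemma \ref{basic}(i).
\end{proof}

From now on $(X_k)$ is the TAP or the AP sequence, and
\[
g_k=\|X_{k+1}-X_k\|,\qquad \Phi_k=\Phi(X_k,X_{k+1}),\qquad R_k=\|X_k-\pi(A)\|^2.
\]
Call an integer $N\ge1$ \emph{admissible} if $X_k$ is well defined and $\B(X_k,5d)\subseteq\Omega$ for all $k<N$. Since $L\ge6$, the integer $1$ is admissible. When $g_{k-1}\le\sqrt h$, all the balls needed to analyze the step from $X_k$ to $X_{k+1}$ lie in $\B(X_k,5d)$, by \eqref{num}. The following lemma is the key to the exact radius.

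\begin{lemma}\label{trap}
Let $N$ be admissible. Then $X_N$ is well defined, $\sqrt h\ge g_0\ge\dots\ge g_{N-1}$, and
\[
\Phi_k\le\varphi\qquad(0\le k<N).
\]
Moreover, $R_0\le h$, and $R_k\le2h$ whenever $1\le k\le N$ and $g_{k-1}>h$.
\end{lemma}

\begin{proof}
Put $D(X)=h-\|X-\pi(A)\|^2$ and $D_k=D(X_k)$. With $t=\|A-X_0\|\le d$, \eqref{fed} and \eqref{num} give
\[
(1-t)R_0\le d^2-t^2=(1-t)h-(t-h/2)^2.
\]
Thus $D_0\ge0$. If $X_{k+1}$ is the exact projection of $X_k$, then \eqref{fed} gives
\begin{equation}\label{Dexact}
(1-g_k)D_{k+1}\ge D_k+g_k(g_k-h).
\end{equation}
For AP the numbers $g_k$ are nonincreasing, and the lemma follows by induction from Lemma \ref{exact} and \eqref{Dexact}.

Now consider TAP. Lemma \ref{exact} gives $g_0\le\sqrt h$ and $\Phi_0\le\varphi$. By Lemma \ref{step}, the iterates up to $X_N$ are well defined and the $g_k$ are nonincreasing. Set
\[
\kappa=\frac1{2(1-h)},\qquad \lambda=\max\{0,2h-1\}.
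\]
Since $h<2-\sqrt2$, we have
\begin{equation}\label{lam}
\kappa\ge\tfrac12,\qquad \lambda<\tfrac14,\qquad 2\lambda\le1-\sqrt{1-h}.
\end{equation}
Indeed, for $h>1/2$ the last inequality amounts to $16h^2-23h+8\ge0$, and the smaller root $(23-\sqrt{17})/32$ of this polynomial exceeds $2-\sqrt2$. We prove by induction on $k=1,\dots,N$ that $\Phi_{k-1}\le\varphi$ and
\begin{equation}\label{inv}
g_{k-1}>h\quad\Longrightarrow\quad D_k+\mu D_{k-1}\ge\kappa(g_{k-1}^2-h^2)\quad\text{for all }\mu\in[\lambda,1].
\end{equation}
The choice $\mu=1$ then gives the bound for $R_k$. For $k=1$ and $g_0>h$, \eqref{inv} follows from $D_0\ge0$ and
\[
D_1\ge\frac{g_0(g_0-h)}{1-g_0}\ge\kappa(g_0^2-h^2).
\]

Assume both statements for some $k<N$. Apply Lemma \ref{step} with $X=X_{k-1}$, $Y=X_k$ and $Z=\pi(A)$, so that $g=g_{k-1}$ and $X(1)=X_{k+1}$. In Steps 1--3 we fix $s$ such that
\begin{equation}\label{large}
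\nu_s+e_s>h,
\end{equation}
and write $e=e_s$ and $Q=\kappa(g^2-h^2)$.

\emph{Step 1: a common estimate.} By \eqref{s2} we have $g>h$, so \eqref{inv} is available. By \eqref{s1} and \eqref{large}, $\nu_s^2+2(h-\nu_s)\le g^2\le h$. Thus $(1-\nu_s)^2\le1-h$, and $\nu_s\ge2\lambda$ by \eqref{lam}. Also $\nu_s^2\ge h^2+2h(\nu_s-h)\ge h^2-2he$. Therefore
\begin{equation}\label{Qe}
Q\ge\kappa(\nu_s^2+2e-h^2)\ge e,\qquad \nu_s(\nu_s-h)\ge h(\nu_s-h)\ge-he.
\end{equation}
Let $\mu\in[\lambda,1]$, and suppose that $\mu=1$ or $s=1$. Put $p=s+(1-e)\mu$ and $q=1-s+s\nu$. Since $e\le s$, we have $1\le p\le2$. Since $\nu_s\le q\le1$, it follows that $q/p\in[\lambda,1]$. Rewriting \eqref{s3} in terms of $D$, and then using $\nu\le\nu_s$ and \eqref{inv}, we obtain
\begin{align}
(1-e)\big(D(X(s))+\mu D_k\big)&\ge pD_k+qD_{k-1}+s(\nu_s^2-\nu h)+e(e-h)\nonumber\\
&\ge pQ+s\nu_s(\nu_s-h)+e(e-h).\label{common}
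\end{align}

\emph{Step 2: the case $\mu=1$.} By \eqref{Qe}, the right side of \eqref{common} is at least
\[
(1+s-e)e-she+e(e-h)=(1+s)(1-h)e\ge0.
\]
Hence $\|X(s)-\pi(A)\|^2+R_k\le2h<2$. By the concavity of $f$,
\begin{equation}\label{partial}
\Phi(X(s),X_k)\le2f(h)=\varphi.
\end{equation}

\emph{Step 3: the case $s=1$.} Put $u=\nu+e-h>0$ and $Q'=\kappa((h+u)^2-h^2)$. From $g^2\ge\nu^2+2e$ and $Q'\ge2\kappa hu$ we get
\[
Q-(1-e)Q'\ge\kappa\big(2e(1-h-u)+e^2+2hue\big)=e-eu+\kappa e^2.
\]
Furthermore, $(p-1)Q\ge\lambda(1-e)e$ by \eqref{Qe}, and
\[
\nu(\nu-h)+e(e-h)=hu-2he+(u-e)^2+e^2.
\]
Adding these three relations, we see that the right side of \eqref{common} minus $(1-e)Q'$ is at least
\[
(1+\lambda-2h)e+hu+\big[u^2-3eu+(2+\kappa-\lambda)e^2\big].
\]
All three terms are nonnegative, the last because $2+\kappa-\lambda\ge9/4$. Thus $D_{k+1}+\mu D_k\ge Q'$. If $g_k>h$, then \eqref{large} does hold for $s=1$, and $g_k\le h+u$, by \eqref{s2}. This proves \eqref{inv} for $k+1$.

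\emph{Step 4: the pair cannot escape.} Suppose that $\Phi_k>\varphi$. Since $\Phi(X(0),X_k)=\Phi_{k-1}\le\varphi$, there is $s$ for which $\Phi=\Phi(X(s),X_k)$ satisfies $\varphi<\Phi\le\theta/2$ and $2\sin\Phi<3d$. By \eqref{s2} and \eqref{gap},
\[
\nu_s+e_s\ge\|X_k-X(s)\|\ge4\sin^2(\Phi/2)>h.
\]
So \eqref{large} holds, and \eqref{partial} gives a contradiction. The induction is complete.
\end{proof}

Let $N$ be admissible. Lemma \ref{pair} now applies to each pair $(X_k,X_{k+1})$ with $k<N$. Let $Z_k$ be a point where $\Phi_k$ is attained, and let $a_k$ and $b_k$ be the angles of Lemma \ref{pair}(ii) at $X_k$ and at $X_{k+1}$, respectively. If $g_k=0$, the sequence is constant from $X_k$ on, and we put $a_k=\pi/2$, $b_k=0$. With $\psi_k=\theta/2-\Phi_k$ we have
\begin{equation}\label{psi}
a_k+b_k\ge\alpha(Z_k)-2\Phi_k\ge2\psi_k,\qquad \psi_k\ge\theta/2-\varphi\ge\delta,\qquad \psi_k^2\ge\gamma-g_k.
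\end{equation}
For $1\le k<N$ we can write
\begin{equation}\label{dec}
X_k-X_{k+1}=n_k+m_k,
\end{equation}
where $n_k$ and $m_k$ are normal to $\M_{j(k)}$ at $X_{k-1}$ and at $X_{k+1}$, respectively. For TAP take $n_k=n$ and $m_k=W_1-X(1)$ from Lemma \ref{step}; for AP take $n_k=0$. In both cases
\begin{gather}
g_k\le\|n_k\|+\|m_k\|\le g_{k-1}\big[1-(1-g_{k-1})(1-\cos a_{k-1})\big],\label{drop}\\
\|n_k\|^2+\|m_k\|^2\le R_k-R_{k+1}+\|n_k\|R_{k-1}+\|m_k\|R_{k+1}.\label{energy}
\end{gather}
For TAP these are \eqref{s2} and \eqref{s3} with $s=1$. For AP, \eqref{drop} holds because the exact projection is at least as close to $X_k$ as $X(1)$ is, and \eqref{energy} is \eqref{fed}.

\begin{lemma}\label{two}
Let $N$ be admissible and $1\le k\le N-2$. Put $\ell_k=\|X_{k+1}-X_{k-1}\|$ and $\Delta_k=g_{k-1}-g_{k+1}$. There is an absolute constant $C_0\ge2$ such that
\begin{equation}\label{twoeq}
\ell_k^2\le40g_{k-1}\Delta_k,\qquad g_k\sin b_k\le3\ell_kg_{k-1},\qquad g_{k-1}\psi_k^2\le C_0\Delta_k.
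\end{equation}
\end{lemma}

\begin{proof}
Since $g_i<4/5$ and $1-\cos a\ge\frac12\sin^2a$, \eqref{drop} gives
\begin{equation}\label{sina}
g_i\sin^2a_i\le10(g_i-g_{i+1})\le10\Delta_k,\qquad i=k-1,k.
\end{equation}
For TAP, $\ell_k\le\|v\|+e_1\le2g_{k-1}\sin a_{k-1}$. For AP, $(1-g_k)\ell_k^2\le g_{k-1}^2-g_k^2$ by \eqref{fed}. Either way the first inequality follows. The second follows from \eqref{dec} and Lemma \ref{basic}(iii), because only $n_k$ has a tangential component at $X_{k+1}$.

If $g_k\le g_{k-1}/2$, the third inequality holds because $\psi_k<1$. Otherwise, $\sin^2a_k\le20\Delta_k/g_{k-1}$ by \eqref{sina}, and $\sin^2b_k\le36\ell_k^2\le C\Delta_k/g_{k-1}$. It remains to use $2\psi_k\le a_k+b_k\le\frac\pi2(\sin a_k+\sin b_k)$.
\end{proof}

We next confine the iterates, uniformly as $d$ approaches $\xi$. The proof telescopes a square root, in the manner of the finite length arguments of \L{}ojasiewicz type in \cite{abrs,nr}.

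\begin{lemma}\label{conf}
There is an absolute constant $C_1$ such that, with $L=C_1+6$, every $N$ is admissible and $\|X_k-\pi(A)\|\le C_1d$ for all $k$.
\end{lemma}

\begin{proof}
Let $N$ be admissible. Let $K$ be the first index less than $N$ with $g_K\le h$, and let $K=N$ if there is none. By Lemma \ref{trap}, $R_K\le2h\le4d^2$. For $K<k\le N-2$ we have $g_{k-1}\le h<\gamma$. By \eqref{psi} and \eqref{twoeq},
\[
g_{k-1}(\gamma-g_{k+1})\le g_{k-1}\psi_k^2+\Delta_k\le(C_0+1)\Delta_k.
\]
Consequently,
\[
\ell_k\le\frac{C\Delta_k}{\sqrt{\gamma-g_{k+1}}}\le2C\Big(\sqrt{\gamma-g_{k+1}}-\sqrt{\gamma-g_{k-1}}\Big).
\]
The sum over $k=K+1,K+3,\dots$ in this range is at most $2C(\sqrt\gamma-\sqrt{\gamma-h})\le2C\sqrt h$. At most two further steps, each of length at most $\sqrt h$, lead to $X_N$. Thus $\|X_N-\pi(A)\|\le C_1d$, where $C_1\ge2$ is independent of $N$ and $L$. For $L=C_1+6$ it follows that $N+1$ is admissible.
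\end{proof}

We are ready for the main theorem, which we state for general $\tau$.

\begin{theorem}\label{main}
There are absolute constants $C$ and $L$ with the following property. Let $\M_1$, $\M_2$ and $\M=\M_1\cap\M_2$ be $C^2$-manifolds that satisfy (H1) and (H2) on an open set $\Omega$. Suppose that
\[
d=\dist(A,\M)<\xi=\tau\sin(\theta/2)
\]
and $\B(A,Ld)\subseteq\Omega$; the latter condition is automatic if $\Omega=\K$. Then $\pi(A)$ and the TAP sequence $(X_k)$ starting from $A$ are well defined, and:
\begin{enumerate}[(i)]
\item $X_k$ converges to a point $X_\infty\in\M$;
\item $\|X_\infty-\pi(A)\|\le Cd^2/\xi$;
\item if $\theta<\pi/2$, then for all $k\ge0$,
\[
\|X_k-X_\infty\|\le\exp\Big(\frac{C}{(1-d/\xi)^2\cos^2\theta}\Big)\,(\cos\theta)^k\,d;
\]
\item if $\sigma(X_\infty)>0$, then $\|X_k-X_\infty\|=O(\sigma(X_\infty)^k)$ as $k\to\infty$; if $\sigma(X_\infty)=0$, then $\|X_k-X_\infty\|=O(c^k)$ for every $c>0$.
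\end{enumerate}
The same statements hold for the AP sequence.
\end{theorem}

\begin{proof}
The case $d=0$ is trivial, and the statements are invariant under scaling. So let $d>0$ and $\tau=1$. By Lemma \ref{conf}, all the estimates above hold for every $k$.

(i) Since $\psi_k\ge\delta$, \eqref{twoeq} gives
\begin{equation}\label{geo}
g_{k+1}\le(1-\delta^2/C_0)g_{k-1},\qquad \ell_k\le C\Delta_k/\delta.
\end{equation}
Hence $S=\sum_{k\ge0}g_k$ is finite, and the sequence has a limit $X_\infty\in\cB(\pi(A),C_1d)\subseteq\Omega$. The limit lies on both manifolds by (H1). Summing $\ell_{k+1}+\ell_{k+3}+\cdots$, we also get
\begin{equation}\label{tail}
\|X_k-X_\infty\|\le Cg_k/\delta.
\end{equation}

(ii) We first bound $S$. Let $J=2\lceil C_0/\delta^2\rceil$. Then $\delta^{-2}\le J\le C\delta^{-2}$, and $g_{k+J}\le g_k/2$ by \eqref{geo}. Summing \eqref{energy}, and using \eqref{drop} and $R_k\le C_1^2d^2$, gives $\sum_kg_k^2\le Cd^2(1+S)$. By the Cauchy--Schwarz inequality,
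\[
S^2\le\Big(2\sum_{k<J}g_k\Big)^2\le4J\sum_kg_k^2\le C\frac{d^2}{\delta^2}(1+S).
\]
Therefore
\begin{equation}\label{S}
S\le C\Big(\frac d\delta+\frac{d^2}{\delta^2}\Big)=C\frac{d\xi}{\delta^2}.
\end{equation}
By \eqref{dec},
\begin{equation}\label{sum}
A-X_\infty=(A-X_0)+(X_0-X_1)+\sum_{k\ge1}(n_k+m_k).
\end{equation}
Each vector on the right is normal to $\M_1$ or $\M_2$ at a point within $C_1d$ of $\pi(A)$, and their lengths add up to at most $d+2S$. Let $P$ be the projector onto $T_\M(\pi(A))$, which is contained in both tangent spaces at $\pi(A)$. Since $P(A-\pi(A))=0$, Lemma \ref{basic}(iii) and Lemma \ref{reachM} give
\[
\|P(X_\infty-\pi(A))\|\le Cd(d+S),\qquad \|(I-P)(X_\infty-\pi(A))\|\le Cd^2/\xi.
\]
If $d\le\xi/2$, then $d+S\le Cd/\xi$ by \eqref{S}, and (ii) follows. If $d>\xi/2$, then (ii) follows from $\|X_\infty-\pi(A)\|\le C_1d$.

(iii) Let $k\ge1$ and $0<\vartheta\le\alpha(Z_k)$. The concavity of the cosine on $[0,\pi/2]$ and \eqref{psi} give
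\[
\cos a_k\le\cos\vartheta+(\vartheta-a_k)\sin\vartheta\le\cos\vartheta+(2\Phi_k+b_k)\sin\vartheta.
\]
We have $g_{k+1}\le g_k\cos a_k+g_k^2$ by \eqref{drop}, and $\Phi_k\le2g_k/\xi$ by \eqref{gap}. Also $g_kb_k\le Cg_{k-1}^2$, by \eqref{twoeq} and $\ell_k\le2g_{k-1}$. Thus
\begin{equation}\label{rec}
g_{k+1}\le g_k\cos\vartheta+C\Big(1+\frac{\sin\vartheta}\xi\Big)g_{k-1}^2.
\end{equation}
Take $\vartheta=\theta$ and $c=\cos\theta>0$. As $\sin\theta\le2\xi$, we get $g_{k+1}\le cg_k+Cg_{k-1}^2$. The numbers $G_k=\max\{g_kc^{-k},g_{k+1}c^{-k-1}\}$ therefore satisfy
\begin{equation}\label{prod}
G_k\le(1+Cg_{k-1}/c^2)G_{k-1}.
\end{equation}
So $g_k\le\exp(CS/c^2)c^{k-J-1}g_J$ for $k\ge J$. Moreover, $g_J\le S/J\le Cd\xi$. By \eqref{tail},
\[
\|X_k-X_\infty\|\le C\frac\xi\delta\exp(CS/c^2)\,c^{-J-1}\,c^kd.
\]
For $k<J$ the same bound holds by Lemma \ref{conf}. Now $S\le C\xi^2/\delta^2$, and
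\[
(J+1)\log\frac1c\le(J+1)\frac{1-c}c=(J+1)\frac{2\xi^2}c\le\frac{C\xi^2}{c\,\delta^2}.
\]
Since $\xi/\delta=(1-d/\xi)^{-1}\ge1$, this proves (iii).

(iv) Here the implied constants may depend on the manifolds and on $A$. We have $\|Z_k-X_k\|\le2\Phi_k\le4g_k/\xi$. By \eqref{tail} and the Lipschitz continuity of $\sigma$, it follows that $\sigma(Z_k)=\sigma(X_\infty)+O(g_k)$. Then \eqref{rec} with $\vartheta=\alpha(Z_k)$ gives
\[
g_{k+1}\le\sigma(X_\infty)g_k+O(g_{k-1}^2).
\]
As in \eqref{prod}, $g_k=O(c^k)$ for every positive $c\ge\sigma(X_\infty)$, and \eqref{tail} completes the proof.
\end{proof}

To recover \eqref{old}, let $\sigma(A_0)<c<1$ and $\theta=\arccos c$. As noted in Section \ref{sec:method}, (H1) and (H2) hold on a ball $\Omega=\B(A_0,\rho)$ for some $\tau$. If
\[
\|A-A_0\|<\min\{\rho/(L+1),\ \xi/2,\ \epsilon\xi/C\},
\]
then Theorem \ref{main} applies and gives both inequalities in \eqref{old}.

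\section{Examples}\label{sec:ex}

Two lines in the plane at angle $\theta$, with $A\in\M_1$, give $\|X_k-X_\infty\|=(\cos\theta)^kd$. So the rates in Theorem \ref{main} cannot be lowered. We now examine the radius and the quadratic estimate.

\subsection{The Radius of Convergence}

That alternating projections can cycle is well known; see \cite[Example 1.1]{ac}. The following examples place the cycle at the critical distance.

\begin{proposition}\label{sharp}
Let $\tau>0$ and $0<\theta\le\pi/2$. For each of the following statements there are two curves in $\K=\mathbb R^2$ that satisfy it, together with (H1) and (H2) on $\Omega=\K$.
\begin{enumerate}[(i)]
\item TAP and AP fail to converge from a point $A$ with $\dist(A,\M)=\xi$.
\item For a prescribed $\xi'>\xi$, the set $\M$ is a single point, and TAP and AP fail to converge from a nonempty open set of points at distance less than $\xi'$ from it.
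\end{enumerate}
\end{proposition}

\begin{proof}
(i) Let $\M_1$ and $\M_2$ be the circles of radius $\tau$ with centers $(0,-\tau\cos(\theta/2))$ and $(0,\tau\cos(\theta/2))$. They have reach $\tau$ and meet at $(\pm\xi,0)$ at angle $\theta$. From $A=0$ we get $X_0=(0,\tau-\tau\cos(\theta/2))$ and $X_1=-X_0$. The tangent lines at these two points are horizontal, so both methods alternate between them.

(ii) Let $0<\eta<\min\{\xi'-\xi,\tau/5\}$. Choose a $C^1$ function $w$ with $-1/\tau\le w'\le0$ that equals $\sin(\theta/2)$ on $(-\infty,0]$ and vanishes on $[\xi+\eta,\infty)$. Put $F(x)=\int_0^xw(t)(1-w(t)^2)^{-1/2}\,dt$, and let $\M_1$ and $\M_2$ be the graphs of $F$ and $-F$. They meet only at the origin, at angle $\theta$.

Each curve has curvature $|w'|\le1/\tau$ and turns by at most $\pi/4$. It is therefore a graph over each of its tangent lines, and the sine of the slope angle of that graph is $1/\tau$-Lipschitz. So the curve avoids the two open discs of radius $\tau$ tangent to it at any point, which is (H1).

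For $x\ge\xi+\eta$, the function $F$ has a constant value $y_0\le\eta+\tau(1-\cos(\theta/2))<\tau/2$. By \eqref{fed}, every $A=(x,y)$ with $x>\xi+\eta$ and $|y|<y_0$ leads to the cycle $(x,\pm y_0)$.
\end{proof}

\subsection{The Distance to the Optimal Solution}

For TAP we can identify the best constant in Theorem \ref{main}(ii) in the limit $d\to0$. Set
\[
\chi=\cot\theta+\sin\theta\cos\theta,\qquad \Gamma(\theta)=\tfrac12\big(\chi+\sqrt{1+\chi^2}\big).
\]

\begin{proposition}\label{second}
Let $Z\in\M$ have angle $\alpha(Z)=\theta>0$. Suppose that the second fundamental forms at $Z$ satisfy $\|\II_j(U,U')\|\le\|U\|\|U'\|/\tau$ for $j=1,2$. Let $V$ be a unit vector orthogonal to $T_\M(Z)$, and let $X_\infty$ be the TAP limit from $A=Z+dV$. Then
\[
\lim_{d\to0^+}\frac{\|X_\infty-\pi(A)\|}{d^2}\le\frac{\Gamma(\theta)}\tau.
\]
For every $\tau$ and $\theta$, equality holds for some $V$ and some pair of surfaces in $\mathbb R^3$.
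\end{proposition}

\begin{proof}
For small $d$ we have $\pi(A)=Z$, and Theorem \ref{main} applies with fixed, slightly smaller parameters. Let $V_0=P_1V$, $V_1=P_2V_0$ and $V_{k+1}=P_{j(k)}V_k$. The derivative of $\pi_j$ at $Z$ is $P_j$, so induction gives $X_k=Z+dV_k+o(d)$ for each $k$. Moreover, $m_k=O(d^2)$ and $n_k=d(V_k-V_{k+1})+o(d)$.

Let $E\in T_\M(Z)$ with $\|E\|\le1$. If $n=dW+o(d)$ is normal to $\M_j$ at a point $Z+dU+o(d)$, then a graph chart shows that $\langle E,n\rangle=-d^2\langle\II_j(U,E),W\rangle+o(d^2)$. Hence \eqref{sum} yields
\begin{align}
\lim_{d\to0^+}\frac{\langle E,X_\infty-Z\rangle}{d^2}
={}&\langle\II_1(V_0,E),V-V_0\rangle+\langle\II_2(V_1,E),V_0-V_1\rangle\nonumber\\
&+\sum_{k\ge1}\langle\II_{j(k)}(V_{k-1},E),V_k-V_{k+1}\rangle.\label{series}
\end{align}
The limit can be taken term by term: by Lemma \ref{basic}(iii) and Theorem \ref{main}(iii), $|\langle E,n_k+m_k\rangle|=O(dg_{k-1})=O(d^2c^k)$ for some $c<1$, uniformly in $d$ and $k$. The component of $X_\infty-Z$ orthogonal to $T_\M(Z)$ is $O(d^4)$, by Lemma \ref{reachM} and Theorem \ref{main}(ii). So it suffices to bound \eqref{series}.

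Write $\|V_0\|=\rho\le1$ and $\|V_1\|=\rho u$ with $0\le u\le\cos\theta$. We have
\[
\sum_{k\ge1}\|V_{k-1}\|^2\le\frac{\rho^2}{\sin^2\theta},\qquad \sum_{k\ge1}\|V_k-V_{k+1}\|^2=\rho^2u^2.
\]
By the Cauchy--Schwarz inequality, $\tau$ times the right side of \eqref{series} is at most
\[
\rho\sqrt{1-\rho^2}+\rho^2\Big(u\sqrt{1-u^2}+\frac u{\sin\theta}\Big)\le\rho\sqrt{1-\rho^2}+\chi\rho^2\le\Gamma(\theta).
\]
The first inequality holds because the expression in parentheses has derivative at least $1/\sin\theta-1/\sqrt{1-u^2}\ge0$. The second is an equality for some $\rho\in[0,1]$.

For equality, take the helicoids
\[
\M_j=\{(r\cos\omega_j(y),\,r\sin\omega_j(y),\,y):r\in\mathbb R,\ |y|<\tau\theta/4\},\qquad \omega_1(y)=\frac y\tau,\quad \omega_2(y)=\theta-\frac y\tau,
\]
which meet along their common axis. Let $Z=0$ and $E=(0,0,1)$. Let $U_j$ be the horizontal unit vector with polar angle $\omega_j(0)$, and let $U_j^\perp$ be its rotation by $\pi/2$. Then $\II_j(U_j,E)=\omega_j'U_j^\perp$ and $\II_j(U_j,U_j)=\II_j(E,E)=0$, so both forms have norm $1/\tau$. For $V=\rho U_1+\sqrt{1-\rho^2}\,U_1^\perp$, the right side of \eqref{series} equals
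\[
\frac1\tau\Big(\rho\sqrt{1-\rho^2}+\rho^2\sin\theta\cos\theta+\rho^2\sin\theta\sum_{k\ge1}\cos^{2k-1}\theta\Big)=\frac{\rho\sqrt{1-\rho^2}+\chi\rho^2}\tau.
\]
The maximizing $\rho$ gives $\Gamma(\theta)/\tau$.
\end{proof}

Since $\Gamma(\theta)\ge\frac12\cot(\theta/2)$, we have $\Gamma(\theta)/\tau>1/(3\xi)$. The helicoids satisfy (H1) and (H2) near the origin with parameters arbitrarily close to $\tau$ and $\theta$. Thus neither the exponent $2$ in Theorem \ref{main}(ii), nor the order of the coefficient in $\tau$ and $\theta$, can be improved.

\section{Conclusion}\label{sec:clu}

For two $C^2$-manifolds of reach at least $\tau$ that meet at angles at least $\theta$, the largest radius on which TAP and AP are guaranteed to converge is exactly $\tau\sin(\theta/2)$. In the worst case, therefore, the cheaper tangent space steps lose nothing in the size of the neighborhood. On all of it, the limit approximates the optimal solution to second order, and the rate is that of the linear problem.

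Two questions remain open. The first is the exact radius when the manifolds have different reaches, for example when one of them is affine; Theorem \ref{main} then applies with the smaller reach, but need not be sharp. The second is whether a similar formula holds for sets with boundary, such as the nonnegative matrices.

\end{document}
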